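# Simulated Annealing with Noise: Stability under Monotone Cooling and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr and Pflug proved that Simulated Annealing on a finite set keeps its limit distribution under normal noise, or symmetric and more peaked noise, of scale $O(k^{-\gamma})$ with $\gamma>1$. We bound the distance between the disturbed and the undisturbed distribution uniformly in time by a truncated exponential moment of the noise. The bound holds for reversible proposals and all nonincreasing temperatures not exceeding the largest cost difference between neighbors. The noise may be biased, dependent and heavy-tailed. Under the cooling condition used by Gutjahr and Pflug, with chain length $L$, a root mean square error $o(k^{-1/(2L+2)})$ is therefore enough, whatever the noise distribution. For logarithmic schedules, and in the worst case over instances whose cost range is below the cooling constant, we also obtain necessary conditions. Among nonincreasing standard deviations, the order just stated is optimal for the fastest schedule allowed by that condition, while the exact condition for normal noise is $o(1/\log k)$. Symmetric noise that varies slowly in time preserves the limit if and only if its uphill acceptance probabilities tend to zero and are asymptotically multiplicative.

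**Key words:** Simulated Annealing, noisy cost functions, heavy tails, perturbation of inhomogeneous Markov chains.

## 1 Introduction

Simulated Annealing minimizes a function $f$ on a finite set $S$ by a random walk that accepts a cost increase $x$ with probability $e^{-x/c_k}$, where $c_k$ is the temperature at step $k$. In stochastic optimization the increase has to be estimated, and the algorithm takes the following form:

```
for k := 1, 2, ... do
begin
    propose a neighbor j of the current solution i;
    observe y := f(j) − f(i) + ξ_k;
    with probability exp(−max(y,0)/c_k) set i := j
end
```

If the two costs are observed with errors $\epsilon_{ik}$ and $\epsilon_{jk}$, then $\xi_k=\epsilon_{jk}-\epsilon_{ik}$. Gutjahr and Pflug [6] showed that the classical theorem on convergence to the uniform distribution on the optimizers remains true for independent normal errors with standard deviation $\sigma_k=O(k^{-\gamma})$, $\gamma>1$. They extended this to symmetric noise that is more peaked than such normal noise. Their proof adds up the errors of all transition matrices, so these errors must be summable.

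The purpose of this article is to remove the summability and the distributional assumptions, and to find out how much noise can be tolerated. The algorithm is left unchanged. Let $\Delta$ be the largest cost difference between neighbors. The relevant measure of the noise turns out to be

$$\mathbb E\exp\big(\min(|\xi_k|,\Delta)/c_k\big)-1. \tag{1}$$

For reversible proposals and any nonincreasing schedule with $c_1\le\Delta$, the disturbed and the undisturbed distribution differ at all times by at most a constant times the largest value of (1), computed conditionally on the proposed move (Theorem 3.1). The constant depends neither on the costs nor on the schedule. For the schedules of [6], the condition $\gamma>1$ can then be replaced by $\gamma>1/(2L+2)$, where $L\ge1$ is the chain length, and only the mean square error has to be controlled.

Section 4 treats logarithmic schedules and the class of instances whose cost range is below the cooling constant. For symmetric noise, (1) must tend to zero if every state is to keep its asymptotic probability on every instance, and this is also sufficient (Theorem 4.1). We then characterize the slowly varying symmetric noise that preserves the limit distribution (Theorem 4.2). Finally, for nonincreasing $\sigma_k$, we determine the exact thresholds for normal noise and for noise of which only the variance is known (Theorem 4.3).

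The closest earlier result is that of Gelfand and Mitter [5]. They observed that normal noise with $\sigma_k=o(c_k)$ changes the transition probabilities by factors tending to one, and used a theorem of Tsitsiklis [13] to deduce convergence in probability to the set of optimizers. The scale $o(c_k)$ and the use of relative errors are thus theirs. That argument is insensitive to constant factors in the transition probabilities, so it yields neither the limit distribution nor a bound on the distance between the two chains.

Homem-de-Mello [8] allowed state-dependent noise of bounded variance, at the decay rate of [6]. Bouttier and Gavra [2] proved concentration on the optimizers for bounded observations averaged over batches of size $k^\alpha$, $\alpha>0$, and came close to the undisturbed speed for $\alpha=2$. Shah [11] avoids growing batches by storing an average for every solution, which is a different algorithm. Relative perturbation bounds for the stationary distribution of a homogeneous chain are given in [10, 12]. Our main algebraic tool is a theorem of Micchelli and Willoughby [9], in the form in which Fill [3] applied it to homogeneous chains.

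## 2 A Variation Bound in the Undisturbed Case

Let $S=\{1,\ldots,n\}$, and let $f$ be nonconstant. Proposals are drawn from an irreducible stochastic matrix $G$ that satisfies $g_iG_{ij}=g_jG_{ji}$ for some positive weights $g_i$. An *edge* is a pair $i\ne j$ with $G_{ij}>0$, and $\kappa>0$ denotes a lower bound for $G_{ij}$ on the edges. For *uniform proposals* from symmetric neighborhoods $S_i$, as in [6], we may take $g_i=|S_i|$ and $\kappa=1/n$. Let $\Delta>0$ be the maximum of $f(j)-f(i)$ over the edges.

At temperature $c$, the transition matrix $P^c$ has the off-diagonal entries

$$P^c_{ij}=G_{ij}\exp\big(-(f(j)-f(i))^+/c\big). \tag{2}$$

It is reversible with respect to $\pi^c_i\propto g_ie^{-f(i)/c}$. As $c\to0$, $\pi^c$ tends to the distribution $q^*$ that is proportional to $g$ on the set $S_{opt}$ of optimizers and zero elsewhere. For neighborhoods of equal size, $q^*$ is uniform on $S_{opt}$.

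Throughout, $c_1\ge c_2\ge\cdots>0$. We write $P(k)=P^{c_k}$ and $q(k)=q(0)P(1)\cdots P(k)$. The norm $\|\cdot\|$ is the maximum norm for column vectors and the maximal absolute row sum for matrices. For distributions, $\|p-q\|_{TV}=\max_{S'\subseteq S}|p(S')-q(S')|$.

We recall two known convergence results.

**Theorem 2.1.** Let $c_k\to0$, let $r\ge0$, and let $q$ be any distribution.

(a) (Aarts and Korst [1]; see [6, Section 2].) Suppose that proposals are uniform on neighborhoods of equal size, and that $L$ moves suffice to reach an optimal solution from every state. Let the temperature be constant on each block $mL<k\le(m+1)L$, with

$$c_k\ge\frac{(L+1)\Delta}{\log(m+2)}. \tag{3}$$

Then $qP(r+1)\cdots P(k)\to q^*$.

(b) (Hajek [7].) Let $d^*$ be the least $h\ge0$ such that every $i\notin S_{opt}$ is joined to a state of lower cost by a path on which $f\le f(i)+h$. If $\sum_ke^{-d^*/c_k}=\infty$, then the mass of $S_{opt}$ under $qP(r+1)\cdots P(k)$ tends to one.

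For the comparison with the disturbed chain we need three lemmata. Put $A=I-P^c$, and let $0=\lambda_0<\lambda_1\le\cdots\le\lambda_{n-1}$ be its eigenvalues.

**Lemma 2.1.** If $c\le\Delta$, then $\lambda_{n-1}\le2-\rho$, where $\rho=(\kappa/e)^n/n$. Consequently,

$$\lambda_m\le\frac2\rho\,\big(1-|1-\lambda_m|\big)\qquad\text{for all }m. \tag{4}$$

**Proof.** Call $i$ blocking if $f(j)-f(i)\ge c$ for some edge $(i,j)$. Blocking states exist, and their holding probability is at least $\kappa(1-1/e)\ge\kappa/e$. Every edge leaving a nonblocking state has transition probability at least $\kappa/e$. By following a shortest path to a blocking state, the chain holds at least once in $n$ steps with probability at least $(\kappa/e)^n=n\rho$.

Let $P_\circ$ be $P^c$ with its diagonal set to zero. We have shown that $\|P_\circ^n\|\le1-n\rho$. If $P^cv=-\theta v$ with $\theta>0$ and $v\neq0$, then $(\theta+P^c_{ii})v_i=-(P_\circ v)_i$, so $\theta|v|\le P_\circ|v|$ entrywise. Hence $\theta^n\le1-n\rho$, and $\theta\le1-\rho$. Inequality (4) follows by considering $\lambda_m\le1$ and $\lambda_m>1$ separately. □

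As in [3, Section 4], define

$$R_m(c)=\prod_{l=m+1}^{n-1}\Big(I-\frac{A}{\lambda_l}\Big)\qquad(0\le m\le n-1).$$

Thus $R_{n-1}=I$, and $AR_0=0$ by the Cayley–Hamilton theorem.

Micchelli and Willoughby [9, Theorem 3.2] proved the following. If $M$ is a symmetric matrix with nonnegative entries and eigenvalues $\theta_1\le\cdots\le\theta_n$, then each product $(M-\theta_1I)\cdots(M-\theta_sI)$ has nonnegative entries. Since $P^c$ is conjugate to such a matrix by a positive diagonal matrix, $R_m(c)$ has nonnegative entries. Its rows sum to one, so it is stochastic.

The next lemma controls the dependence of these matrices on the temperature.

**Lemma 2.2.** For every $m$ and every nonincreasing schedule,

$$\sum_{t\ge2}\|R_m(c_t)-R_m(c_{t-1})\|\le V:=n^2(n2^n+1)^{n^2}.$$

**Proof.** We may assume $s:=n-1-m\ge1$. Fix $i,j$, and let $\phi(\beta)=R_m(1/\beta)_{ij}$. This is a continuous function from $(0,\infty)$ to $[0,1]$. With $A$ and $\lambda_l$ evaluated at $c=1/\beta$, put

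$$\Psi(\beta,y)=\prod_{\substack{J\subseteq\{1,\ldots,n-1\}\\|J|=s}}\Big(y\prod_{l\in J}\lambda_l-\Big[\prod_{l\in J}(\lambda_lI-A)\Big]_{ij}\Big).$$

Then $\Psi(\beta,\phi(\beta))=0$. For fixed $\beta$, $\Psi$ is a polynomial in $y$ with positive leading coefficient. Hence $\Psi(\cdot,y)$ vanishes identically for only finitely many $y$.

As a polynomial in the $\lambda_l$ and the entries of $A$, $\Psi$ has degree at most $n2^n$ and is symmetric in $\lambda_1,\ldots,\lambda_{n-1}$. Since $\lambda_0=0$, the $u$th elementary symmetric function of these eigenvalues is the sum of the principal minors of $A$ of order $u$. For fixed $y$, therefore, $\Psi$ is a polynomial of degree at most $n2^n$ in the entries (2).

It follows that $\Psi(\cdot,y)$ is a linear combination of at most $N=(n2^n+1)^{n^2}$ real exponential functions of $\beta$. By Rolle's theorem, such a combination has fewer than $N$ zeros unless it vanishes identically. So $\phi$ takes every value, with finitely many exceptions, fewer than $N$ times.

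Put $\beta_t=1/c_t$. This sequence is monotone, and the intermediate value theorem gives

$$\sum_t|\phi(\beta_t)-\phi(\beta_{t-1})|=\int_0^1\#\{t: y\text{ lies strictly between }\phi(\beta_{t-1})\text{ and }\phi(\beta_t)\}\,dy\le N.$$

Summation over $i,j$ completes the proof. □

**Lemma 2.3.** Let $c_1\le\Delta$ and $h_k\in[0,1]^n$, and define $h_{t-1}=P(t)h_t$ for $t=k,\ldots,1$. Then

$$\sum_{t=1}^k\|h_t-h_{t-1}\|\le B:=n(2/\rho)^n(1+2V).$$

**Proof.** Put $D_0=0$, and $D_m=R_m-R_{m-1}$ for $m\ge1$. The definition of $R_m$ gives $AR_m=\lambda_mD_m$. All these matrices commute at a fixed temperature, so

$$D_mP^c=(1-\lambda_m)D_m+\lambda_{m-1}D_{m-1}\qquad(m\ge1).$$

An argument $t$ will indicate evaluation at $c_t$, with $c_0:=c_1$. Let $z_m(t)=\|D_m(t)h_t\|$. Because $h_t\in[0,1]^n$ and the $R_m$ are stochastic, $z_m(t)\le1$. The last identity yields

$$z_m(t-1)\le|1-\lambda_m(t)|\,z_m(t)+\lambda_{m-1}(t)z_{m-1}(t)+\|D_m(t)-D_m(t-1)\|.$$

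Set $U_m=\sum_{t=1}^k\lambda_m(t)z_m(t)$. Summing over $t$ and using Lemma 2.2, we find

$$\sum_{t=1}^k\big(1-|1-\lambda_m(t)|\big)z_m(t)\le z_m(k)-z_m(0)+U_{m-1}+2V.$$

By (4), $U_m\le(2/\rho)(1+2V+U_{m-1})$. As $U_0=0$, this gives $U_{n-1}\le B$. Finally, $h_t-h_{t-1}=A(t)h_t=\lambda_{n-1}(t)D_{n-1}(t)h_t$, so the sum in the lemma equals $U_{n-1}$. □

## 3 Stability in the Disturbed Case

We first show that relative errors in the transition probabilities do not accumulate.

**Lemma 3.1.** Let $c_1\le\Delta$, and let $\tilde P(1),\ldots,\tilde P(k)$ be stochastic matrices with

$$|\tilde P_{ij}(t)-P_{ij}(t)|\le\eta P_{ij}(t)+\delta_tG_{ij}\qquad(i\ne j), \tag{5}$$

where $\eta,\delta_t\ge0$. Put $C=4n(1+B)$. Then, for every distribution $q$,

$$\|q\tilde P(1)\cdots\tilde P(k)-qP(1)\cdots P(k)\|_{TV}\le C\eta+4\sum_{t=1}^k\delta_t.$$

**Proof.** We may assume $\eta\le1/(4n)$, since otherwise $C\eta>1$. Then (5) gives $P_{ij}(t)\le2(\tilde P_{ij}(t)+\delta_tG_{ij})$, and therefore

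$$|\tilde P_{ij}(t)-P_{ij}(t)|\le2\eta\tilde P_{ij}(t)+2\delta_tG_{ij}\qquad(i\ne j). \tag{6}$$

Let $(Y_t)$ be the Markov chain with initial distribution $q$ and matrices $\tilde P(t)$. Let $h_k$ be the indicator of a set $S'$, and define $h_t$ as in Lemma 2.3. Put

$$b_t(j)=(\tilde P(t)h_t)(j)-h_{t-1}(j)=\sum_{l\ne j}\big(\tilde P_{jl}(t)-P_{jl}(t)\big)\big(h_t(l)-h_t(j)\big).$$

The two probabilities of $S'$ differ by $\mathbb Eh_k(Y_k)-\mathbb Eh_0(Y_0)=\sum_t\mathbb Eb_t(Y_{t-1})$. It is thus enough to bound $\Theta=\sum_t\mathbb E|b_t(Y_{t-1})|$. By (6),

$$\Theta\le2\eta\sum_iW_i+2\sum_t\delta_t,\qquad W_i:=\sum_t\mathbb E\big[|h_t(Y_t)-h_t(i)|\,1_{\{Y_{t-1}=i\}}\big]. \tag{7}$$

We estimate $W_i$ in the way a local time is estimated by Tanaka's formula. Let $Z_t=|h_t(Y_t)-h_t(i)|\in[0,1]$. On $\{Y_{t-1}=i\}$ we have $Z_{t-1}=0$, so $Z_t-Z_{t-1}$ is the quantity counted in $W_i$. On $\{Y_{t-1}=j\}$ with $j\ne i$, Jensen's inequality gives

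$$\mathbb E[Z_t\mid Y_{t-1}]\ge|h_{t-1}(j)+b_t(j)-h_t(i)|\ge Z_{t-1}-|b_t(j)|-\|h_t-h_{t-1}\|.$$

Summing over $t$ and applying Lemma 2.3, we obtain

$$1\ge\mathbb EZ_k-\mathbb EZ_0\ge W_i-\Theta-B.$$

Now (7) yields $\Theta\le2n\eta(1+B+\Theta)+2\sum_t\delta_t$. Since $2n\eta\le1/2$, the assertion follows. □

We return to the algorithm. Let $X_k$ be its state after step $k$, and let $\tilde q(k)$ be the distribution of $X_k$, with $\tilde q(0)=q(0)$. Proposals and acceptance decisions use fresh random numbers. The noise $\xi_k$ may depend in any way on the proposal and on the past.

We write $\mathbb P_{ij}$ and $\mathbb E_{ij}$ for conditioning on the event that step $k$ starts in $i$ and proposes $j$. Conditions involving these symbols are imposed on all edges for which that event has positive probability.

Suppose that there are events $\Omega_k$, possibly empty, and nonnegative numbers $\eta_k,\delta_k$ such that

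$$\mathbb P_{ij}(\Omega_k)\le\delta_k,\qquad\mathbb E_{ij}\Big[\big(e^{\min(|\xi_k|,\Delta)/c_k}-1\big)1_{\Omega_k^c}\Big]\le\eta_k. \tag{8}$$

The events $\Omega_k$ allow rare outliers to be discarded.

**Lemma 3.2.** There are stochastic matrices $\tilde P(k)$ with $\tilde q(k)=\tilde q(k-1)\tilde P(k)$ such that, whenever $c_k\le\Delta$,

$$|\tilde P_{ij}(k)-P_{ij}(k)|\le\eta_kP_{ij}(k)+\delta_kG_{ij}\qquad(i\ne j).$$

**Proof.** Take $\tilde P_{ij}(k)=\mathbb P(X_k=j\mid X_{k-1}=i)$, and use the $i$th row of $P(k)$ if $\mathbb P(X_{k-1}=i)=0$. The recursion for $\tilde q(k)$ holds whether or not $(X_k)$ is a Markov chain.

For an edge with $\mu=f(j)-f(i)$, the ratio of the disturbed to the undisturbed acceptance probability is

$$\Lambda=\exp\big((\mu^+-(\mu+\xi_k)^+)/c_k\big).$$

Put $u=\min(|\xi_k|,\Delta)/c_k$. Since $\mu^+\le\Delta$, we have $\Lambda\le e^u$. Since $c_k\le\Delta$, we also have $1-\Lambda\le\min(1,|\xi_k|/c_k)\le u$. Thus $|\Lambda-1|\le e^u-1$. We use this bound outside $\Omega_k$. On $\Omega_k$, the two acceptance probabilities differ by at most one. Taking $\mathbb E_{ij}$ and multiplying by $G_{ij}$ proves the lemma. □

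This leads to the main result.

**Theorem 3.1.** Let the proposals be irreducible and reversible, let the schedule be nonincreasing, and let the noise satisfy (8).

(a) There is a constant $C$, depending only on $n$ and $\kappa$, such that for all $0\le r<k$ with $c_{r+1}\le\Delta$,

$$\|\tilde q(k)-\tilde q(r)P(r+1)\cdots P(k)\|_{TV}\le C\max_{r<t\le k}\eta_t+4\sum_{r<t\le k}\delta_t. \tag{9}$$

(b) Suppose that $c_k\to0$, $\eta_k\to0$ and $\sum_k\delta_k<\infty$. If the undisturbed chain converges to $q^*$ from every starting time and distribution, then $\tilde q(k)\to q^*$. If it concentrates on $S_{opt}$ from every starting time and distribution, then $\mathbb P(X_k\in S_{opt})\to1$. In particular, both parts of Theorem 2.1 hold for the disturbed algorithm.

**Proof.** Part (a) follows from Lemmata 3.1 and 3.2, applied to the steps $r+1,\ldots,k$. For (b), let first $k\to\infty$ and then $r\to\infty$ in (9). □

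**Corollary 3.1.** Let $c_k\to0$. Each of the following conditions implies (8) with $\eta_k\to0$ and $\sum_k\delta_k<\infty$. In cases (i) and (ii) one can take $\delta_k=0$.

(i) $\mathbb P_{ij}(|\xi_k|\ge x)\le2e^{-x/s_k}$ for all $x>0$, where $s_k=o(c_k)$.

(ii) $\mathbb E_{ij}|\xi_k|^p\le m_k$ for some fixed $p>0$, where $m_k=o(e^{-\Delta/c_k})$.

(iii) $\mathbb E_{ij}|\xi_k|^p\le m_k$ for some fixed $p>0$, where $\sum_km_k/c_k^p<\infty$.

**Proof.** (i) For $s_k<c_k$,

$$\mathbb E_{ij}e^{|\xi_k|/c_k}-1=\int_0^\infty e^u\,\mathbb P_{ij}(|\xi_k|>c_ku)\,du\le\frac{2s_k}{c_k-s_k}.$$

(ii) Fix $\varepsilon>0$. The function $x^{-p}e^{x/c_k}$ is log-convex, so its maximum on $[\varepsilon c_k,\Delta]$ is attained at an endpoint. For large $k$ this endpoint is $\Delta$. Hence

$$e^{\min(x,\Delta)/c_k}-1\le e^\varepsilon-1+e^{\Delta/c_k}(x/\Delta)^p\qquad(x\ge0).$$

Take expectations at $x=|\xi_k|$, then let $k\to\infty$ and $\varepsilon\to0$.

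(iii) Choose $\varepsilon_k\to0$ so slowly that $\delta_k=m_k/(\varepsilon_kc_k)^p$ is summable. Take $\Omega_k=\{|\xi_k|>\varepsilon_kc_k\}$ and $\eta_k=e^{\varepsilon_k}-1$, and apply Markov's inequality. □

**Remark 1.** Noise that is more peaked than $\mathcal N(0,s_k^2)$ satisfies $\mathbb P(|\xi_k|\ge x)\le e^{-x^2/(2s_k^2)}\le2e^{-x/s_k}$. Case (i) therefore contains Theorems 3.1 and 4.1 of [6], with $o(1/\log k)$ in place of $O(k^{-\gamma})$ and without symmetry.

**Remark 2.** Under (3) we have $e^{\Delta/c_k}\le(k+2)^{1/(L+1)}$. If each observed cost has conditional mean square error at most $\sigma_k^2$, then $\mathbb E_{ij}\xi_k^2\le4\sigma_k^2$. By case (ii), the conclusion of [6] holds for *every* such noise as soon as

$$\sigma_k=o\big(k^{-1/(2L+2)}\big). \tag{10}$$

In particular, $\sigma_k=o(k^{-1/4})$ suffices for every $L$. When independent observations of finite variance are averaged, the required batch size drops from $k^{2+\varepsilon}$ to $k^{1/(L+1)+\varepsilon}$.

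## 4 Exact Conditions on the Noise Distributions

Fix $0<\Delta_0<d$ and a nonincreasing schedule with

$$\frac1{c_k}=\frac{\log k}{d}+d_0+o(1) \tag{11}$$

for some constant $d_0$. Let $\mathcal C$ be the class of all instances with uniform proposals, $\Delta\le\Delta_0$, and cost range $H:=\max f-\min f<d$.

Equality in (3) gives a schedule of the form (11) with $d=(L+1)\Delta$. The instance for which it was designed belongs to $\mathcal C$ with $\Delta_0=\Delta$, because $H\le L\Delta$.

As in [6, Section 4], we shall consider noise such that, given the past and the proposal, $\xi_k$ has a law that is symmetric around zero and depends only on $k$. We call this *symmetric noise*. In this case $(X_k)$ is a Markov chain with $\tilde P_{ij}(k)=G_{ij}a_k(f(j)-f(i))$ for $i\neq j$, where

$$a_k(x)=\mathbb E\exp\big(-(x+\xi_k)^+/c_k\big).$$

Symmetric noise is called *harmless* if $\tilde q(k)\to q^*$ for every instance in $\mathcal C$ and every initial distribution.

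For $x\ge0$, symmetry gives

$$a_k(x)\ge\tfrac12e^{-x/c_k},\qquad1-a_k(-x)\le\mathbb P(\xi_k>x)\le a_k(x). \tag{12}$$

Moreover,

$$a_k(x)\le\hat a_k(x):=e^{-x/c_k}\,\mathbb E\cosh\frac{\min(|\xi_k|,x)}{c_k}\le(1+e^{-2x/c_k})\,a_k(x). \tag{13}$$

Indeed, given $|\xi_k|=u$, the acceptance probability equals $e^{-x/c_k}\cosh(u/c_k)$ if $u\le x$. If $u>x$, it lies between $1/2$ and its value $(1+e^{-2x/c_k})/2$ at $u=x$.

For $0<\alpha<1$, let $\mathcal W_k(\alpha)$ be the window of integers $t$ with $k-\lfloor k^\alpha\rfloor<t\le k$.

**Lemma 4.1.** Fix $S$, the edges and $\kappa$, and let $0<\alpha_0<\alpha<1$. For large $k$, let $Q_k$ be a matrix of the form (2) with stationary distribution $\pi^{(k)}$. Its costs, proposals and temperature may depend on $k$, provided that the temperature does not exceed the corresponding $\Delta$. Assume that

(i) $\pi^{(k)}_i(Q_k)_{ij}\ge k^{-\alpha_0}$ on all edges;

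(ii) $|\tilde P_{ij}(t)-(Q_k)_{ij}|\le\varepsilon_k(Q_k)_{ij}$ for $i\ne j$ and $t\in\mathcal W_k(\alpha)$, where $\varepsilon_k\to0$.

Then $\tilde q_i(k)/\pi_i^{(k)}\to1$ for every $i$.

**Proof.** Write $Q=Q_k$, $\pi=\pi^{(k)}$ and $r=k-\lfloor k^\alpha\rfloor$. By (i), $\min_i\pi_i\ge k^{-\alpha_0}$.

We first show that the distribution at time $r$ is forgotten. For any vector $v$, connectivity and the Cauchy–Schwarz inequality give

$$\operatorname{Var}_\pi(v)\le(\max v-\min v)^2\le nk^{\alpha_0}\sum_{i<j}\pi_iQ_{ij}(v_i-v_j)^2.$$

Thus $\lambda_1\ge k^{-\alpha_0}/n$. By Lemma 2.1, for large $k$ all eigenvalues of $Q$ other than one have modulus at most $1-k^{-\alpha_0}/n$. The spectral decomposition yields

$$|Q^T_{ij}-\pi_j|\le k^{\alpha_0/2}\exp(-Tk^{-\alpha_0}/n)\qquad(T=1,2,\ldots).$$

Take $T=\lceil k^{(\alpha_0+\alpha)/2}\rceil$. By Lemma 3.1, for large $k$, every product of $T$ consecutive matrices $\tilde P(t)$ from the window has all its rows within total variation distance $1/4$ of $\pi$. Such a product contracts total variation distances by the factor $1/2$. Hence the distributions $p(t)=\pi\tilde P(r+1)\cdots\tilde P(t)$ satisfy

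$$\|\tilde q(k)-p(k)\|_{TV}\le2^{-\lfloor(k-r)/T\rfloor}=o(k^{-\alpha_0}).$$

It remains to show that $K=\max_{r\le t\le k}\max_i|p_i(t)/\pi_i-1|$ tends to zero. Telescoping gives

$$p_i(t)-\pi_i=\sum_{s=r+1}^t\sum_{j\ne l}p_j(s-1)\big(\tilde P_{jl}(s)-Q_{jl}\big)\big(Q^{t-s}_{li}-Q^{t-s}_{ji}\big).$$

Fix $i$, and put $J_u(j,l)=Q^u_{ij}Q_{jl}-Q^u_{il}Q_{lj}$. By reversibility, $\pi_jQ_{jl}(Q^u_{ji}-Q^u_{li})=\pi_iJ_u(j,l)$. Therefore

$$|p_i(t)/\pi_i-1|\le\varepsilon_k(1+K)\sum_{u\ge0}\sum_{j\ne l}|J_u(j,l)|. \tag{14}$$

With $\varphi(j)=Q^u_{ij}/\pi_j$, we have $J_u(j,l)=\pi_jQ_{jl}(\varphi(j)-\varphi(l))$. Suppose $\varphi(j)>\varphi(l)$, and let $S'=\{m:\varphi(m)\ge\varphi(j)\}$. All values of $J_u$ from $S'$ to its complement are nonnegative, and their sum is $\sum_{m\in S'}(Q^u_{im}-Q^{u+1}_{im})$. As $J_u$ is antisymmetric, it follows that for all $j,l$,

$$|J_u(j,l)|\le\sum_m|Q^u_{im}-Q^{u+1}_{im}|.$$

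By Lemma 2.3 at constant temperature, applied to the indicator of each state $m$, the sum of the right side over $u$ is at most $nB$. So (14) gives $K\le\varepsilon_k(1+K)n^3B$, and $K\to0$. □

Our first application shows that (1) is the exact measure of the noise if the speed of convergence is to be retained as well.

**Theorem 4.1.** Assume (11).

(a) On an instance in $\mathcal C$, let arbitrary noise satisfy (8) with $\delta_k=0$ and $\eta_k\to0$. Then

$$\tilde q_i(k)\sim q_i(k)\sim\pi_i^{c_k}\qquad\text{for every }i\in S. \tag{15}$$

In particular, the probability of a suboptimal solution is asymptotically equal to its undisturbed value.

(b) Symmetric noise satisfies (15) on all instances in $\mathcal C$ if and only if

$$\mathbb E\exp\big(\min(|\xi_k|,\Delta_0)/c_k\big)\to1. \tag{16}$$

**Proof.** (a) Apply Lemma 4.1 with $Q_k=P(k)$ and $H/d<\alpha_0<\alpha<1$. Condition (i) holds because $\pi^{c_k}_iP_{ij}(k)\ge\text{const}\cdot e^{-H/c_k}$ on the edges. Condition (ii) follows from Lemma 3.2, since $1/c_t-1/c_k\to0$ uniformly on the window. The same argument applies to zero noise.

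(b) Sufficiency follows from (a). For necessity, take two neighboring states with costs $0$ and $\Delta_0$. Then $\tilde q_2(k)\ge\tilde q_1(k-1)a_k(\Delta_0)$, so (15) implies $a_k(\Delta_0)\le(1+o(1))e^{-\Delta_0/c_k}$. Put $U=\min(|\xi_k|,\Delta_0)/c_k$. By (13), $w_k:=\mathbb E\cosh U-1\to0$. Since $e^U-1\le2(\cosh U-1)+U$ and $U^2\le2(\cosh U-1)$, we get $\mathbb Ee^U-1\le2w_k+\sqrt{2w_k}\to0$. □

We now ask only for the limit distribution, as in [6]. The necessary conditions come from an instance with four states.

**Lemma 4.2.** Assume (11), and let the noise be harmless. Then $a_k(x)\to0$ for $0<x\le\Delta_0$. Furthermore, let $x,y>0$, $x+y\le\Delta_0$ and $\Delta_0/d<\alpha<1$. Suppose that, along some sequence $k\to\infty$,

$$a_t(z)\sim a_k(z)\quad\text{uniformly for }t\in\mathcal W_k(\alpha)\text{ and }z\in\{x,y,x+y\}.$$

Then $a_k(x+y)\sim a_k(x)a_k(y)$ along this sequence.

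**Proof.** On two states with costs $0$ and $x$, we have $\tilde q_2(k)\ge\tilde q_1(k-1)a_k(x)$. Hence $a_k(x)\to0$, and $a_k(-x)\to1$ by (12).

Now take the path $1-2-3-4$ with costs $(0,\,x+y,\,x,\,0)$. It belongs to $\mathcal C$, and $q^*=(\frac12,0,0,\frac12)$. With sums over $t\in\mathcal W_k(\alpha)$, put

$$N_i=\sum_t\tilde q_i(t-1),\qquad F_{ij}=\sum_t\tilde q_i(t-1)\tilde P_{ij}(t).$$

Then $N_1\sim N_4\sim k^\alpha/2$, and

$$F_{12}\sim N_1a_k(x+y),\qquad F_{21}\sim F_{23},\qquad F_{32}\sim a_k(y)F_{34},\qquad F_{43}\sim N_4a_k(x).$$

For each edge, $F_{ij}-F_{ji}$ is the change of the probability of one side of that edge during the window. So $|F_{ij}-F_{ji}|\le1$. By (11) and (12), $F_{12}\to\infty$. Going along the path, we see that all six flows tend to infinity, and

$$F_{12}\sim F_{21}\sim F_{23}\sim F_{32}\sim a_k(y)F_{34}\sim a_k(y)F_{43}.$$

Comparison of the first and the last term proves the claim. □

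**Theorem 4.2.** Assume (11). Let the noise be symmetric and vary slowly, in the sense that $a_t(x)/a_k(x)\to1$ for each $x\in[0,\Delta_0]$ whenever $k\to\infty$ and $t/k\to1$. Then the noise is harmless if and only if

(i) $a_k(x)\to0$ for $0<x\le\Delta_0$, and

(ii) $a_k(x+y)\sim a_k(x)a_k(y)$ for all $x,y>0$ with $x+y\le\Delta_0$.

**Proof.** Necessity follows from Lemma 4.2.

For sufficiency, take an instance in $\mathcal C$, and let $v_0<v_1<\cdots$ be the values of $f$. By connectivity, consecutive values differ by at most $\Delta_0$. Define new costs

$$f_k(i)=-\sum_{u=1}^m\log a_k(v_u-v_{u-1})\qquad\text{if }f(i)=v_m.$$

By (i), for large $k$ these costs order the states as $f$ does, and their nonzero differences tend to infinity in absolute value.

Obtain $G^{(k)}$ from $G$ by multiplying $G_{ij}$ by $a_k(0)\in[\frac12,1]$ on every edge with $f(i)=f(j)$, and adding the removed mass to the diagonal. This matrix is reversible with the same weights $g$, and we may use $\kappa=1/(2n)$. Let $Q_k$ be the matrix (2) for $f_k$, $G^{(k)}$ and temperature one. Its stationary distribution tends to $q^*$.

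We check the conditions of Lemma 4.1, with $H/d<\alpha_0<\alpha<1$. By (12), $\exp(-\max f_k)\ge2^{-n}e^{-H/c_k}$, which gives the first condition for large $k$. For the second, slow variation reduces the task to showing $\tilde P_{ij}(k)\sim(Q_k)_{ij}$ on the edges. On uphill edges this follows by repeated use of (ii). On downhill edges it follows from (i) and (12). On the remaining edges equality holds. Hence $\tilde q(k)\to q^*$. □

**Remark 3.** Harmless noise need not satisfy (16). Let $\xi_k$ be logistic with scale $s_k=(\log(k+1))^{-1/2}$. For large $k$ and $x\ge0$,

$$(1+e^{x/s_k})^{-1}\le a_k(x)=\int_0^\infty\frac{e^{-u}\,du}{1+e^{(x-c_ku)/s_k}}\le\frac{e^{-x/s_k}}{1-c_k/s_k}.$$

So $a_k(0)\to\frac12$ and $a_k(x)\sim e^{-x/s_k}$ for $x>0$, and Theorem 4.2 applies. Here the noise takes over the role of the temperature, an idea due to Fink [4].

Finally we determine the thresholds for the standard deviation. Slow variation is no longer assumed.

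**Theorem 4.3.** Assume (11), and let $\sigma_k>0$ be nonincreasing. Consider independent errors $\epsilon_{ik}$ whose law is symmetric around zero and depends only on $k$.

(a) Errors with law $\mathcal N(0,\sigma_k^2)$ are harmless if and only if $\sigma_k=o(1/\log k)$.

(b) All such errors with variance at most $\sigma_k^2$ are harmless if and only if $\sigma_k=o(k^{-\Delta_0/(2d)})$.

For $d=(L+1)\Delta_0$, the condition in (b) is exactly (10).

**Proof.** By (11), $e^{-\Delta_0/c_k}\sim\text{const}\cdot k^{-\Delta_0/d}$. Both sufficiency statements thus follow from Corollary 3.1 and Theorem 4.1(a). For necessity, put $x=\Delta_0/2$ and fix $\alpha\in(\Delta_0/d,1)$.

(a) Let $s_k=\sqrt2\sigma_k$. Suppose that the noise is harmless, but that $s_k\ge\varepsilon c_k$ for some $\varepsilon>0$ and infinitely many $k$. Let $\Phi$ be the standard normal distribution function. Since $\Phi(-x/s_k)\le a_k(x)\to0$, we have $s_k\to0$.

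We first find windows on which the acceptance probabilities are nearly constant. The expression $e^{-z/c}\cosh(\min(u,z)/c)$ is nondecreasing in both $u\ge0$ and $c$. Hence $\hat a_t(z)$ is nonincreasing in $t$, and it lies between $e^{-z/c_t}$ and $1$. On $[k/2,k]$, the nondecreasing function $-\log(\hat a_t(x)\hat a_t(2x))$ therefore increases by $O(\log k)$.

For large $k$, this interval contains at least $k^{1-\alpha}/3$ disjoint blocks of $\lfloor k^\alpha\rfloor$ consecutive integers. On one of them the increase is $O(k^{\alpha-1}\log k)=o(1)$. Let $l$ be its last element. The block contains $\mathcal W_l(\alpha)$, so (13) and Lemma 4.2 give

$$\Gamma_l(x)\to1,\qquad\text{where }\Gamma_l(z):=a_l(2z)/a_l(z)^2. \tag{17}$$

We carry this out for the indices $k$ with $s_k\ge\varepsilon c_k$. Then $s_l\ge s_k\ge\varepsilon c_l/2$ for large $k$. After passing to a subsequence, $c_l/s_l\to\tau\in[0,\infty)$.

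The function $a_l$ is the convolution of $e^{-z^+/c_l}$ with a normal density. Both are log-concave, hence so is $a_l$. It follows that $\Gamma_l$ is nonincreasing on $[0,\infty)$. For fixed $M>0$ we eventually have $Ms_l\le x$, and therefore

$$\limsup\Gamma_l(x)\le\lim\Gamma_l(Ms_l)=\chi(2M)/\chi(M)^2.$$

Here $\chi(u)=\mathbb E\exp(-(u-Z)^+/\tau)$ with $Z\sim\mathcal N(0,1)$ if $\tau>0$, and $\chi(u)=\Phi(-u)$ if $\tau=0$.

Let $M\to\infty$. If $\tau>0$, then $e^{u/\tau}\chi(u)=\mathbb Ee^{\min(Z,u)/\tau}\to e^{1/(2\tau^2)}$ as $u\to\infty$, so the ratio tends to $e^{-1/(2\tau^2)}<1$. If $\tau=0$, the ratio is of order $Me^{-M^2}$ and tends to zero. Both cases contradict (17).

(b) Suppose that $\sigma_k^2\ge8\varepsilon\Delta_0^2e^{-\Delta_0/c_k}$ for some $\varepsilon>0$ and infinitely many $k$. Choose a sequence of large such $k$ with disjoint windows $\mathcal W_k(\alpha)$, and put $p_k=\varepsilon e^{-\Delta_0/c_k}$.

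For $t\in\mathcal W_k(\alpha)$, let $\epsilon_{it}$ take each of the values $\pm2\Delta_0$ with probability $p_k$, and the value zero otherwise. Its variance is $8\Delta_0^2p_k\le\sigma_k^2\le\sigma_t^2$. Outside these windows, let the errors vanish.

On the window, $\xi_t$ is an integer multiple of $2\Delta_0$, and $\mathbb P(\xi_t<0)=\mathbb P(\xi_t>0)\sim2p_k$. Hence, uniformly in $t$,

$$a_t(z)\sim e^{-z/c_k}+2p_k\qquad(z=x,\,2x).$$

In particular, $a_k(2x)/a_k(x)^2\to1+2\varepsilon$. By Lemma 4.2, this noise is not harmless. □

## 5 Conclusion

With reversible proposals and monotone cooling, small relative errors in the acceptance probabilities do not add up over time. The accuracy needed at a given step is therefore governed by the current temperature. For a schedule of the form (11) and nonincreasing $\sigma_k$, the limit distribution is preserved on the whole class $\mathcal C$ exactly when $\sigma_k=o(1/\log k)$ for normal errors, and exactly when $\sigma_k=o(k^{-\Delta_0/(2d)})$ if only the variance is known. In both cases the asymptotic speed of convergence is preserved too.

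Some questions remain. Inequality (9) transfers finite-time estimates to the noisy setting, a direction suggested in [6], but our constant is $\exp(O(n^3))$ for uniform proposals. We do not know whether a polynomial constant is possible. Also, the necessary conditions concern the worst case over $\mathcal C$ and the full limit distribution. A particular instance, or the weaker goal of concentration on $S_{opt}$, may tolerate more noise.

## References

[1] Aarts, E., Korst, J., *Simulated Annealing and Boltzmann Machines*, Wiley (1989).

[2] Bouttier, C., Gavra, I., Convergence rate of a simulated annealing algorithm with noisy observations, *J. Machine Learning Research* 20(4), pp. 1–45 (2019).

[3] Fill, J. A., The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof, *J. Theoretical Probability* 22, pp. 543–557 (2009).

[4] Fink, T. M. A., *Inverse Protein Folding, Hierarchical Optimisation and Tie Knots*, Ph.D. thesis, University of Cambridge (1998).

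[5] Gelfand, S. B., Mitter, S. K., Simulated annealing with noisy or imprecise energy measurements, *J. Optimization Theory and Applications* 62, pp. 49–62 (1989).

[6] Gutjahr, W. J., Pflug, G. Ch., Simulated Annealing for noisy cost functions, *J. Global Optimization* 8, pp. 1–13 (1996).

[7] Hajek, B., Cooling schedules for optimal annealing, *Math. of Operations Research* 13, pp. 311–329 (1988).

[8] Homem-de-Mello, T., Variable-sample methods and simulated annealing for discrete stochastic optimization, preprint (2000).

[9] Micchelli, C. A., Willoughby, R. A., On functions which preserve the class of Stieltjes matrices, *Linear Algebra and its Applications* 23, pp. 141–156 (1979).

[10] O'Cinneide, C. A., Entrywise perturbation theory and error analysis for Markov chains, *Numerische Mathematik* 65, pp. 109–120 (1993).

[11] Shah, S. M., Making simulated annealing sample efficient for discrete stochastic optimization, arXiv:2009.06188 (2020).

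[12] Thiede, E., Van Koten, B., Weare, J., Sharp entrywise perturbation bounds for Markov chains, *SIAM J. Matrix Analysis and Applications* 36, pp. 917–941 (2015).

[13] Tsitsiklis, J. N., Markov chains with rare transitions and simulated annealing, *Math. of Operations Research* 14, pp. 70–90 (1989).
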